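# The Efficiency Bound for Distributed Estimation of the Spatial Autoregression Model on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large network is often stored on many workers, each keeping the neighborhoods of its own nodes. We find the smallest asymptotic variance with which the network effect of the Gaussian spatial autoregression (SAR) model can then be estimated. The result covers every nondegenerate local limit of bounded-degree networks, directed or undirected. It applies to every interactive protocol in which the average worker sends $o(\sqrt n)$ bits, where $n$ is the local sample size. The information lost by distribution equals the squared distance from the efficient score to the unbiased estimating functions that are sums over stored neighborhoods. A single adaptive protocol attains the bound with $O(\log N)$ bits per worker on average, where $N$ is the network size. For networks without short cycles, the bound persists under any total budget of $o(N)$ bits. On regular trees and lattices we evaluate the bound explicitly, and show that maximum likelihood efficiency requires communication linear in $N$.

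## 1. INTRODUCTION

Let a network on $N$ nodes have adjacency matrix $A=(a_{ij})$, with $a_{ij}=1$ when node $i$ follows node $j$, and $a_{ii}=0$. Let $W$ be its row normalization, with a zero row for a node that follows nobody. Given responses $y=(Y_1,\dots,Y_N)^\top$ and covariates $X=(X_1,\dots,X_N)^\top\in\mathbb R^{N\times p}$, the SAR model is
$$y=\rho Wy+X\beta+\varepsilon . \tag{1.1}$$
Write $S=I_N-\rho W$, $G=WS^{-1}$ and $\theta=(\rho,\beta^\top,\sigma^2)^\top$, where $\sigma^2$ is the error variance. The parameter of interest is the network effect $\rho$.

Ren et al. (2022) showed how to estimate (1.1) when the nodes are divided among $K$ workers, each of which also stores first- and second-order friends. With one or two short messages per worker, they match the full-data least squares estimator (LSE) of Huang et al. (2019) and Zhu et al. (2020). The LSE is in general less precise than the maximum likelihood estimator (MLE) studied by Lee (2004). Two questions therefore remain. What is the best precision available from such a system? Can more rounds, or better messages, recover the MLE?

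The obstacle is the network itself. The log-likelihood involves the responses only through the cross products of $(y,Wy,X)$, which can be added up in one round. However, the score also contains $\operatorname{tr}G$, and this is needed to accuracy $o(\sqrt N)$. It is a weighted count of closed walks of all lengths, and no worker sees the long ones. The way the stored neighborhoods fit together thus acts as a nuisance parameter, although it is part of the data.

We answer the first question for general sparse networks, and the second for several basic families.

1. At every nondegenerate local limit of bounded-degree networks, no protocol with $o(\sqrt{NK})$ bits improves on the best local unbiased estimating function, however many rounds it uses. Without short cycles, the same is true for $o(N)$ bits (Theorem 1).
2. One protocol with $O(K\log N)$ bits attains this bound at all parameters and all such limits simultaneously (Theorem 2).
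3. On regular trees and lattices, the best efficiency relative to the MLE is the share of $\sum_{v\ne o}G_{ov}^2$ that lies within twice the storage depth of a node $o$ (Theorem 3). On the square lattice it tends to zero as $\rho\to1$.

Several lines of work are related. Linear and quadratic moment conditions for (1.1) were developed by Kelejian and Prucha (1998) and Lee (2007), and estimation from a subnetwork by Li et al. (2023). Besag (1977), Liu and Ihler (2012) and Meng et al. (2014) studied the efficiency of particular local estimators for Markov random fields. These papers do not bound arbitrary protocols. Duchi et al. (2014) and Barnes et al. (2020) do, but for workers holding independent samples.

For dependent data, the idea of projecting the score on sums of locally observable functions goes back to Amari (1989), who treated two non-interacting terminals with i.i.d. pairs; see Han and Amari (1998). Hadar et al. (2019) handled interactive estimation of a correlation by two parties. Sawettamalya and Yu (2026) studied the conditional variance of a sum given a two-party transcript. In our problem there are many parties, their data overlap, and the pattern of overlap is unknown. To our knowledge, no efficiency bound has been published for this setting.

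Section 2 defines the bound and states the two general theorems. Section 3 compares the bound with the MLE, and Section 4 concludes. All proofs are in the Appendices.

## 2. EFFICIENCY BOUND FOR THE DISTRIBUTED SAR MODEL

### 2.1 Local Storage and Protocols

A *configuration* $H=(A,X)$ is a finite network with its covariates, and $|H|$ is its number of nodes. Distances, balls and cycles refer to the underlying undirected simple graph.

The *record* of node $j$ consists of $X_j$, $Y_j$, the list of nodes that $j$ follows, and their responses. Fix a depth $r\ge1$. The *view* of node $i$ consists of the records of all nodes from which $i$ can be reached along at most $r$ edges, including $i$ itself. Each worker owns a set of nodes and stores their views. Depth $r=1$ contains everything stored by Ren et al. (2022).

The *items* of $H$ are its edges, its covariate vectors and its responses. Let $V_i(H)$ be the set of items in the view of $i$. This set depends only on the edges, and it has the following property.

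**(V)** Deleting edges can only shrink $V_i$. Deleting or changing an item outside $V_i$ leaves the view of $i$ unchanged.

In a *$B$-bit protocol*, the workers write at most $B$ bits in total on a public board. The bits written so far determine who writes next. Each bit may depend on the writer's views, the earlier bits and shared randomness. The master computes $\hat\rho$ from the transcript $\Pi$ and the randomness. There is no limit on rounds or computation, and broadcasts by the master are free.

### 2.2 Local Estimating Functions

Let $\mu_H$ be the law of $H$ seen from a uniformly chosen root $o$. We use the local topology of Benjamini and Schramm (2001), with metric
$$\operatorname{dist}(\mu,\mu')=\sum_{R\ge1}2^{-R}\,\mathrm{TV}_R(\mu,\mu'),$$
where $\mathrm{TV}_R$ is the total variation distance between the laws of the rooted $R$-ball with its covariates. For a limit law $\mu$, let $\mathcal U_\eta$ be the set of configurations, of any size, with $\operatorname{dist}(\mu_H,\mu)<\eta$.

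Let $s$ be the score vector, with components
$$s_\rho=\frac{\varepsilon^\top Wy}{\sigma^2}-\operatorname{tr}G,\qquad s_\beta=\frac{X^\top\varepsilon}{\sigma^2},\qquad s_{\sigma^2}=\frac{\varepsilon^\top\varepsilon-|H|\sigma^2}{2\sigma^4}.$$
Put $\mathcal I(H,\theta)=|H|^{-1}E(ss^\top)$. The efficient score $s^*$ is the residual of $s_\rho$ after regression on $(s_\beta,s_{\sigma^2})$. Let $I$ be the limit of $|H|^{-1}E(s^*)^2$ as $(\theta,\mu_H)\to(\theta_0,\mu)$. Then $1/I$ is the classical variance bound for $\rho$.

A *local statistic* has the form
$$f(H,y)=\sum_i g(\text{view of } i),$$
where $g$ is any Borel function that ignores node labels. Let $\mathcal F_\theta$ be the set of local statistics that have finite variance and mean zero under $\theta$ on **every** configuration. These are unbiased estimating functions in the sense of Godambe (1960). Define
$$D_r=\lim_{\eta\downarrow0}\ \sup_{|\theta-\theta_0|<\eta}\ \inf_{f\in\mathcal F_\theta}\ \sup_{H\in\mathcal U_\eta}\frac{E_{H,\theta}(s^*-f)^2}{|H|},\qquad J_r=I-D_r. \tag{2.1}$$
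The limit exists by monotonicity.

We also need a slightly larger class. For a nonempty set $F$ of items, let $A_F$ be the graph that keeps only the edges in $F$. Call $F$ *visible* if $F\subset V_i(A_F)$ for some $i$. Call it *pairwise visible* if every two of its items lie in a common $V_i(A_F)$.

A *pairwise local statistic* is a sum $c|H|+\sum_F\varphi_F$ over the pairwise visible sets of items of $H$. Here $\varphi_F$ is a Borel function of the shape of $F$ and the values of its items, again ignoring labels. Let $D_r^+$ and $J_r^+$ be defined by (2.1) with this class. By Lemma 1 in Appendix A, $J_r\le J_r^+\le I$.

### 2.3 Theoretical Properties

We use the following conditions.

**(C1)** (Noise Term) The errors are independent $N(0,\sigma^2)$ variables.

**(C2)** (Covariates) The $X_i$ are nonrandom and lie in a fixed finite set $\mathcal X\subset\mathbb R^p$. The case $p=0$ is allowed.

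**(C3)** (Network Structure) All networks belong to a class $\mathcal G$ of directed graphs, or of undirected graphs, with in- and out-degrees at most $d$. The class is closed under relabeling, subgraphs and disjoint unions.

**(C4)** (Parameter Space) $\Theta$ is a compact convex subset of $(0,1)\times\mathbb R^p\times(0,\infty)$, and $\theta_0$ is an interior point.

**(C5)** (Local Sample Size) The nodes are assigned to workers in advance, in groups whose sizes differ by at most one. Moreover $K\to\infty$ and $K=o(N/\log^2N)$.

**(C6)** (Identification) $\mu$ is a limit of laws $\mu_H$. It has positive mean degree, and $E_\mu(X_oX_o^\top)$ is nonsingular.

Condition (C1) makes the likelihood a meaningful benchmark. Condition (C2) holds for covariates stored in fixed precision, and lets them depend on the network in any way. Examples for (C3) are all graphs of degree at most $d$, the planar ones, and those of large girth. Every sequence of configurations has a locally convergent subsequence, so the existence of $\mu$ in (C6) costs nothing. No homogeneity or random graph model is assumed.

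Define the local minimax risk
$$R_N(\eta,T,B)=\inf_{B\text{-bit protocols}}\ \sup_{H\in\mathcal U_\eta,\ |H|=N,\ |\theta-\theta_0|<\eta}E_{H,\theta}\min\{N(\hat\rho-\rho)^2,T\}.$$

**Theorem 1 (Lower Bound).** *Assume (C1)–(C6), and fix $\eta,T>0$.*

*(a) If $B_N=o(\sqrt{NK})$, then*
$$\liminf_{N\to\infty}R_N(\eta,T,B_N)\ge\frac1{J_r+4\pi^2/T}.$$

*(b) If $B_N=o(N)$, the same inequality holds with $J_r^+$ in place of $J_r$. If no graph in $\mathcal G$ has a cycle shorter than $4r+4$, then $J_r^+=J_r$.*

The proof is given in Appendix B. With $n=N/K$, part (a) allows $o(\sqrt n)$ bits per worker. This includes the protocols of Ren et al. (2022), for all the values of $K$ they consider, when numbers are sent with $O(\log N)$ bits. The theorem places no regularity requirement on the estimator.

### 2.4 An Efficient Protocol

The following protocol attains the bound. It uses deterministic sequences $L_N\to\infty$ and $\eta_N\to0$, specified in Appendix C, that do not depend on $(\theta_0,\mu)$.

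**Algorithm 1.**

- **Step 1.** From one round of cross products, compute the pilot estimator of Lemma 4. Round it to the grid $N^{-1}\mathbb Z^{p+2}$. Add a uniformly chosen grid vector from the cube $[-L_N/\sqrt N,L_N/\sqrt N]^{p+2}$, and call the result $\theta'$.
- **Step 2.** Query the network around a few random nodes. From the answers, choose a reference configuration $H'$ such that $\operatorname{dist}(\mu_{H'},\mu_H)<\eta_N$ with probability tending to one.
- **Step 3.** Choose $f\in\mathcal F_{\theta'}$ to minimize, within $1/N$, the supremum of $|H''|^{-1}E_{H'',\theta'}(s^*-f)^2$ over $\operatorname{dist}(\mu_{H''},\mu_{H'})<\eta_N$. Let $f^\circ$ be its residual after regression on $(s_\beta,s_{\sigma^2})$ under $(H',\theta')$. Put $\gamma=|H'|^{-1}E_{H',\theta'}(f^\circ s_\rho)$.
- **Step 4.** Each worker rounds its share of the local statistic $f^\circ(H,y)$ to a multiple of $1/N$ and sends it modulo $4N$. The master takes the total in $(-2N,2N]$ as the value of $f^\circ$, and reports $\hat\rho=\rho'+f^\circ/(N\gamma)$.

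**Theorem 2 (Attainability).** *Assume (C1)–(C5). Algorithm 1 uses $O(K\log N)$ bits. For every $\mu$ satisfying (C6) we have $J_r>0$. Along every sequence with $|H_N|=N$, $\mu_{H_N}\to\mu$ and $\theta_N\to\theta_0$, and for every $T$,*
$$\limsup_{N\to\infty}E_{H_N,\theta_N}\min\{N(\hat\rho-\rho_N)^2,T\}\le 1/J_r .$$

The proof is given in Appendix C. The two theorems together give
$$\lim_{T\to\infty}\lim_{\eta\downarrow0}\limsup_{N\to\infty}R_N(\eta,T,B_N)=\frac1{J_r}\qquad\text{whenever } CK\log N\le B_N=o(\sqrt{NK}),$$
and likewise with $\liminf$. Without short cycles, the range extends to $B_N=o(N)$. Within this range the optimal variance does not depend on the budget, the number of rounds allowed beyond those of Algorithm 1, or the number of workers.

**Remark 1.** The loss decays geometrically in the depth. Let $P=\sum_{h=1}^r\rho^{h-1}W^h$. Then $\sigma^{-2}\varepsilon^\top P(\varepsilon+X\beta)-\operatorname{tr}P$ belongs to $\mathcal F_\theta$, because every walk of length at most $r$ is seen from its endpoint. The nuisance scores belong to $\mathcal F_\theta$ too. The rows of $G-P\ge0$ sum to at most $\rho^r/(1-\rho)$, so
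$$D_r\le\Big\{2+\max_{x\in\mathcal X}(x^\top\beta_0)^2/\sigma_0^2\Big\}\frac{\rho_0^{2r}}{(1-\rho_0)^2}.$$

## 3. COMPARISON WITH MAXIMUM LIKELIHOOD

### 3.1 Regular Trees and Lattices

The regular tree is the local limit of random regular networks. The lattice is the limit of grids with rook contiguity. In both cases (2.1) can be evaluated. Let $|v|$ be the graph distance from the root to $v$, and let $G_{ov}$ be computed on the infinite graph at $\rho=\rho_0$.

**Theorem 3 (Explicit Efficiency).** *Let $p=0$, and let $\mathcal G$ be the class of all undirected graphs of degree at most $d$. Let $\mu$ be the $d$-regular tree with $d\ge3$, or the lattice $\mathbb Z^k$ with $k\ge2$ and $d=2k$. Then*
$$J_r=J_r^+=2\sum_{1\le|v|\le2r}G_{ov}^2,\qquad I=2\sum_{v\ne o}G_{ov}^2 . \tag{3.1}$$
*On the tree this gives*
$$\frac{J_r}{I}=1-\{(d-1)\alpha^2\}^{2r},\qquad \alpha=\frac{d-\sqrt{d^2-4(d-1)\rho^2}}{2(d-1)\rho}.$$

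The proof is given in Appendix D. Every $G_{ov}$ is positive, so no $o(N)$-bit protocol is as efficient as the MLE, at any fixed depth. On the other hand, $O(N\log N)$ bits suffice to send the edge list and the cross products. The communication needed for likelihood efficiency is therefore linear in $N$, up to a logarithm.

The optimal estimating function is explicit here. It is the sum of $G_{jl}\varepsilon_j\varepsilon_l$ over pairs at distance between $1$ and $2r$.

**Remark 2.** On $\mathbb Z^2$, as $\rho\to1$, we have $G_{ov}\sim\pi^{-1}\log\{1/(1-\rho)\}$ for fixed $v$, while $\sum_vG_{ov}^2\sim\{\pi(1-\rho)\}^{-1}$. Hence
$$\frac{J_r}{I}\sim\frac{4r(2r+1)}{\pi}(1-\rho)\log^2(1-\rho)\to0 .$$

**Remark 3.** The LSE can fall well short of the bound. On a $d$-regular graph its estimating function is $\varepsilon^\top\{SW+\rho(d+\rho^2)^{-1}S^2\}\varepsilon$. Its efficiency is the squared correlation of this function with $s^*$. On the $3$-regular tree with $\rho=0.8$, that is $0.39$, whereas $J_1/I=0.96$.

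### 3.2 Irregular Networks

The loss is not caused by symmetry.

**Proposition 1 (Strict Loss).** *Let $p=0$ and let the networks be undirected. Suppose that, for every large $m$, the root's component is a path on $m$ nodes with positive $\mu$-probability. Then $J_r^+<I$ for every $r$.*

The proof is given in Appendix D. The hypothesis holds for a configuration model with bounded degrees in which degrees one and two have positive probability. It also holds for any undirected limit with infinite components, once each edge is deleted independently with a probability in $(0,1)$.

## 4. CONCLUSION

We have identified the efficiency bound for the network effect in a distributed SAR model, and shown that it is attained with logarithmic communication per worker. Over a wide range of budgets, precision is decided by what the workers store.

The results have several limits. First, Step 3 of Algorithm 1 is an existence statement for general $\mu$, and we do not claim that it is computationally cheap. Second, the least favorable networks in Theorem 1 are unions of bounded components. We have not proved the bound when the neighborhoods $\mathcal U_\eta$ are restricted to connected networks. Third, for general networks with short cycles and budgets between $\sqrt{NK}$ and $o(N)$, we only place the optimal variance between $1/J_r^+$ and $1/J_r$. Finally, unbounded degrees, non-Gaussian errors and assignments chosen after inspecting the network are not covered.

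## APPENDIX A. TWO TECHNICAL LEMMAS

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A.1 A Test for Locality

Fix $x_0\in\mathcal X$. To *reset* an item means to delete an edge, to set a covariate to $x_0$, or to replace a response by an independent uniform variable on $[0,1]$. Let $E_x$ be the operator that resets item $x$ and averages over the replacement. These operators are commuting projections. Consider the condition
$$\prod_{x\in F}(1-E_x)f(H,y)=0\ \text{ for a.e. } y,\quad\text{whenever the item set } F \text{ lies in no } V_i(H). \tag{A.1}$$
Such a set has at least two items. Let (A.1$^+$) be the same condition for $|F|=2$ only.

**Lemma 1.** *Let $f$ be invariant under relabeling and locally integrable in $y$. Let it be defined either on all configurations of one size $M$, or on all configurations and additive over disjoint unions. Then (A.1) holds if and only if $f$ equals a local statistic a.e., and (A.1$^+$) holds if and only if it equals a pairwise local statistic a.e. If $\mathcal G$ has no cycle shorter than $4r+4$, the two conditions are equivalent.*

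*Proof.* Suppose $f$ is local and $F$ lies in no view. By (V), each summand of $f$ is unaffected by some item of $F$, whichever other items are reset. So the alternating sum in (A.1) vanishes for fixed replacement values, and we integrate over these values. The pairwise case is the same, since no pairwise visible set contains two items that share no view in $H$.

For the converse, use the Möbius–Hoeffding expansion
$$f=\sum_Ff_F,\qquad f_F=\prod_{x\in F}(1-E_x)\prod_{x\notin F}E_x\,f, \tag{A.2}$$
over all sets of items of $H$. The term $f_\emptyset$ is a constant, which we write as $c|H|$. Every other $f_F$ depends only on the shape and values of $F$. In the additive case it does not depend on $|H|$, because extra reset nodes contribute a constant.

Apply (A.1) on the graph $A_F$. It shows that $f_F=0$ a.e. unless $F$ is visible. Likewise, (A.1$^+$) applied to the subgraphs of $A_F$ shows that $f_F=0$ a.e. unless $F$ is pairwise visible. In the first case, share $f_F$ equally among the nodes $i$ with $F\subset V_i(A_F)$. Since $V_i(A_F)\subset V_i(H)$, node $i$ can compute its share from its view. So $f$ is local.

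Finally, assume the girth condition and let $F$ be pairwise visible. Two edges in a common view are at distance at most $2r$. A shortest cycle of $A_F$ would contain two edges at distance at least $2r+1$, so $A_F$ is a forest. The nodes that see a given item form a subtree. These subtrees intersect pairwise, so they have a common node. Hence $F$ is visible. ∎

### A.2 What a Short Transcript Reveals

**Lemma 2.** *Let $z^1,\dots,z^k$ be independent and uniform on $\{\pm1\}^m$, and put $U=\sum_{j=1}^m z_j^1\cdots z_j^k$. Consider a deterministic protocol in which every writer ignores at least one of the $k$ vectors. Let $|\Pi|$ be the length of its transcript.*

*(a) If $k=2$, then $E\{E(U\mid\Pi)^2\}\le2E|\Pi|$.*

*(b) For every $k$ and $\epsilon>0$ there is $C$ such that $E\{E(U\mid\Pi)^2\}\le\epsilon m+C+C\sqrt m\,E|\Pi|$.*

Part (a) also follows from Hadar et al. (2019). We include a direct proof.

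*Proof of (a).* Write $z,w$ for the two vectors. They are independent given $\Pi$. Put
$$u_j=E(z_j\mid\Pi,z_{<j}),\qquad v_j=E(w_j\mid\Pi,w_{>j}),\qquad \zeta_j=(z_j-u_j)(w_j-v_j).$$
Then $E(\zeta_j\mid\Pi)=0$. For $l\ne j$, the variable $\zeta_j$ is orthogonal to both $z_lw_l$ and $\zeta_l$. Indeed, given $\Pi$, the $z$-factor has mean zero if $l<j$, and the $w$-factor has mean zero if $l>j$. Also
$$E(\zeta_jz_jw_j)=E\zeta_j^2=E(1-u_j^2)(1-v_j^2).$$
Therefore
$$E\{E(U\mid\Pi)^2\}\le E\Big(U-\sum_j\zeta_j\Big)^2=m-\sum_jE\zeta_j^2\le\sum_jE(u_j^2+v_j^2).$$
By Pinsker's inequality and the chain rule, the last sum is at most twice the sum of the mutual informations of $\Pi$ with $z$ and with $w$. As $z$ and $w$ are independent, this is at most twice the entropy of $\Pi$, hence at most $2E|\Pi|$.

*Proof of (b).* First suppose that $|\Pi|\le\ell=c_1\sqrt m$ always, with $c_1$ to be chosen. Let $\mathcal T$ be the set of transcripts with $E(U\mid\Pi)>0$. Put $h(u)=P(\Pi\in\mathcal T\mid U=u)$, so that $E|E(U\mid\Pi)|=2E\{Uh(U)\}$.

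Fix $R\ge1$ and $\lambda_0\in(0,1)$. Let $u$ and $u+2^kt$, with $t$ a positive integer, be possible values of $U$ in $[-R\sqrt m,R\sqrt m]$. We compare the values of $h$ at these points.

Put $q=\lfloor\sqrt m/(8R)\rfloor$. Take $x^1,\dots,x^k$ independent and uniform on $\{0,1\}^q$, and let $V=\sum_jx_j^1\cdots x_j^k$. Let $b(\cdot)$ be the binomial law of $V$, and $v_0$ its mode. For each $j\le q$ and each $L\subset\{1,\dots,k\}$, create $t$ coordinates on which $z^l=2x_j^l-1$ for $l\in L$ and $z^l=1$ otherwise. These $2^ktq\le m/4$ coordinates contribute $2^ktV$ to $U$. Fill the remaining coordinates with constants so that $U=u+2^kt(V-v_0)$.

Now apply a random permutation of the coordinates, and random sign changes that preserve each product. The input becomes uniform given $U$. For a fixed permutation and fixed signs, $z^l$ depends on $x^l$ alone. The indicator $\chi$ of a transcript is then a product of $k$ indicators, the $l$th of which ignores $x^l$.

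For such $\chi$, applying Cauchy–Schwarz $k$ times gives the inequality of Babai et al. (1992):
$$|E\chi e^{i\lambda V}|^{2^k}\le E\exp\Big\{i\lambda\sum_j\prod_l(x_j^l-\tilde x_j^l)\Big\}=\{1-2^{-k}(1-\cos\lambda)\}^q,$$
where $\tilde x$ is an independent copy of $x$. There are at most $2^\ell$ transcripts. So the Fourier transform of $\psi(v)=b(v)h(u+2^kt(v-v_0))$ satisfies $|\hat\psi(\lambda)|\le2^\ell e^{-cq\lambda^2}$ on $[-\pi,\pi]$.

Let $\phi$ be a smooth cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The Fourier coefficients of $(e^{-i\lambda}-1)\phi(\lambda/\lambda_0)$ are at most $C\lambda_0^2/(1+\lambda_0^2v^2)$ in modulus, so their absolute sum is at most $C\lambda_0$. Splitting the inversion formula with this cutoff gives
$$|\psi(v_0+1)-\psi(v_0)|\le C\lambda_0b(v_0)+2^{\ell+1}e^{-cq\lambda_0^2}.$$
We have $b(v_0)\ge1/(q+1)$ and $b(v_0+1)/b(v_0)\to1$. If $c_1=c_1(R,\lambda_0)$ is small enough, it follows that $|h(u+2^kt)-h(u)|\le C\lambda_0+o(1)$.

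Thus on $[-R\sqrt m,R\sqrt m]$, the function $h$ is within $C\lambda_0+o(1)$ of a $2^k$-periodic function $\bar h$ with values in $[0,1]$. Since $E(Ue^{i\lambda U})=im\sin\lambda\cos^{m-1}\lambda$, we have $E\{U\bar h(U)\}=o(1)$. Hence
$$m^{-1/2}E|E(U\mid\Pi)|\le C\lambda_0+2/R+o(1).$$
Hölder's inequality and $EU^4\le3m^2$ now give $E\{E(U\mid\Pi)^2\}\le\epsilon m/2$, for suitable $R,\lambda_0$ and all large $m$.

If only $E|\Pi|\le c_2\sqrt m$, stop the protocol after $c_1\sqrt m$ bits. By Markov's inequality, the interrupted runs contribute at most $m(3c_2/c_1)^{1/2}$, which is at most $\epsilon m/2$ for small $c_2$. If $m$ is bounded or $E|\Pi|>c_2\sqrt m$, the trivial bound $EU^2=m$ suffices. ∎

## APPENDIX B. PROOF OF THEOREM 1

We prove (a). For (b), replace "local" by "pairwise local" and (A.1) by (A.1$^+$) throughout. The last assertion of (b) follows from Lemma 1.

Each row of $S^{-1}=\sum_h\rho^hW^h$ has mass $O(\rho^R)$ on walks longer than $R$. The entries of $\mathcal I(H,\theta)$ are built from averages of $G_{ii}$, $(G^2)_{ii}$, $(GG^\top)_{ii}$ and products of $X_i$ and $(GX\beta)_i$. So $\mathcal I$ is bounded and uniformly continuous in $(\mu_H,\theta)$. By (C6), the coefficient vector of $s^*$ converges to a vector $a$ whose first entry is one. Write $s_a=a^\top s$.

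Fix $\epsilon>0$. As $R_N$ increases with $\eta$, it suffices to bound $R_N(3\eta,T,B_N)$ for small $\eta$. For such $\eta$ there is $\theta$ with $|\theta-\theta_0|<\eta$ and
$$\inf_{f\in\mathcal F_\theta}\sup_{H\in\mathcal U_\eta}\frac{E(s_a-f)^2}{|H|}\ge D_r-\epsilon,\qquad \sup_{H\in\mathcal U_{3\eta}}\frac{Es_a^2}{|H|}\le I+\epsilon. \tag{B.1}$$

**Step 1: a least favorable law on finite configurations.** Let $M=m!$. Let $\mathcal A$ be the space of functions on configurations with nodes $1,\dots,M$ that satisfy (A.1), and that have finite variance and mean zero on each configuration. For a law $\pi$ on these configurations, put
$$\mu_\pi=\sum_H\pi(H)\mu_H,\qquad \Psi(\pi,f)=M^{-1}\sum_H\pi(H)E_{H,\theta}(s_a-f)^2 .$$
Let $\mathcal P$ be the compact convex set of relabeling-invariant $\pi$ with $\operatorname{dist}(\mu_\pi,\mu)\le\eta$. It is nonempty for large $M$. Put $v_M=\max_{\mathcal P}\inf_{\mathcal A}\Psi$, which is bounded.

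The function $\Psi$ is linear in $\pi$ and convex in $f$. By the minimax theorem (Fan, 1953), there is $f_M\in\mathcal A$ with $\max_{\mathcal P}\Psi(\pi,f_M)\le v_M+1/M$. Averaging over relabelings makes $f_M$ invariant. Lemma 1 then extends it to a local statistic on configurations of all sizes.

If $|H|$ divides $M$, let $\pi_H$ be the law of $M/|H|$ disjoint copies of $H$, randomly relabeled. By additivity and independence, $f_M$ has finite variance and mean zero on $H$, and
$$\Psi(\pi_H,f_M)=|H|^{-1}E_{H,\theta}(s_a-f_M)^2.$$
Fix $H_0\in\mathcal U_\eta$. For a small fixed $\lambda>0$ and any $H$, the law $(1-\lambda)\pi_{H_0}+\lambda\pi_H$ lies in $\mathcal P$ once $M$ is large. So $f_M(H,\cdot)$ is bounded in $L^2$ for every $H$.

There are countably many configurations, so a subsequence converges weakly on each of them. Zero means, invariance, additivity and (A.1) are closed linear conditions. By Lemma 1, the limit belongs to $\mathcal F_\theta$. Weak lower semicontinuity and (B.1) give $\limsup v_M\ge D_r-\epsilon$.

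Fix $M$ with $v_M\ge D_r-2\epsilon$, and mix a maximizer with a little of the uniform law. We obtain $\pi$ of full support such that
$$\operatorname{dist}(\mu_\pi,\mu)<2\eta,\qquad \inf_{f\in\mathcal A}\Psi(\pi,f)\ge D_r-3\epsilon. \tag{B.2}$$
Approximating $\mu_\pi$ by disjoint unions and using (B.1) also gives $\Psi(\pi,0)\le I+\epsilon$.

**Step 2: decomposition of the score.** Let $P_0$ be the law of $Z=(H,y)$ when $H\sim\pi$ and $y$ follows (1.1) at $\theta$.

A *swap* is specified by a configuration $H$, a set $F$ of its items lying in no view, and a bounded box in $\mathbb R^M$. Draw $y$ uniformly from the box. Draw independent fair signs $z^x$ for $x\in F$, and reset exactly the items with $z^x=-1$. Let $\bar\nu$ be the law of the resulting $Z$, and define the signed measure
$$\nu(\cdot)=E\Big[\prod_{x\in F}z^x\,1\{Z\in\cdot\}\Big].$$
Both measures have bounded, compactly supported densities.

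The integral $\int f\,d\nu$ is proportional to the average of the left side of (A.1) over the box. Hence, in $L^2(P_0)$, the space $\mathcal A$ is the orthogonal complement of the functions $d\nu/dP_0$ together with the functions of $H$ alone.

By Step 1, the projection of $s_a$ on $\mathcal A$ has squared norm at most $M(J_r+4\epsilon)$. So there are a centered function $u(H)$, finitely many swaps $\nu_l$ and constants $c_l$ such that
$$E_0\Big(s_a+u-\sum_lc_l\frac{d\nu_l}{dP_0}\Big)^2\le M(J_r+5\epsilon). \tag{B.3}$$

For small $t$, let $P_t$ be the law of $Z$ when $H\sim(1+tu)\pi$ and the parameter is $\theta+ta$. Its score $\dot l_t$ satisfies $\dot l_0=s_a+u$. Put $e_t=\dot l_t-\sum_lc_l\,d\nu_l/dP_t$. Then $E_te_t=0$. Also $E_te_t^2$ is continuous in $t$, since the $\nu_l$ have compact support. So $E_te_t^2\le M(J_r+6\epsilon)$ for small $t$.

We now build the network. Form $\lfloor K/M\rfloor$ disjoint teams of $M$ workers. Give each team $n=\lfloor N/K\rfloor$ independent components with law $P_t$, and let its $i$th worker own node $i$ of each. The remaining $O(K+N/K)=o(N)$ nodes are isolated, with covariate $x_0$. For a Bayes risk it suffices to consider deterministic protocols.

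**Step 3: swaps are not revealed.** We claim that for each swap, uniformly in small $t$ and in the protocol,
$$E_t\Big[E_t\Big\{\sum_j\frac{d\nu}{dP_t}(Z_j)\,\Big|\,\Pi\Big\}^2\Big]=o(N), \tag{B.4}$$
where the sum runs over the components.

Choose $c>0$ with $c\bar\nu\le P_t$ for all small $t$. Generate each $Z_j$ by the swap experiment with probability $c$, and from the remainder of $P_t$ otherwise. Let $\zeta_j=\prod_xz^x_j$ in the first case and $\zeta_j=0$ in the second. Then $E(\zeta_j\mid Z_j)=c\,(d\nu/dP_t)(Z_j)$. It is therefore enough to bound $E\{E(\sum_\tau U_\tau\mid\Pi)^2\}$, where $U_\tau$ is the sum of the $\zeta_j$ in team $\tau$. We condition on the isolated nodes, which can only increase this quantity.

The teams have independent inputs, and they remain independent given any initial part of the transcript. A bit written by one team thus changes only that team's conditional mean. These martingales are consequently orthogonal, so
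$$E\Big\{E\Big(\sum_\tau U_\tau\,\Big|\,\Pi\Big)^2\Big\}=\sum_\tau E\{E(U_\tau\mid\Pi)^2\}.$$

In the term for $\tau$, condition further on all variables except that team's signs. For each $i$, some item $x(i)\in F$ lies outside $V_i(H)$. By (V), the $i$th worker's input does not depend on the signs $(z_j^{x(i)})_j$. The bits written by team $\tau$ therefore form a protocol as in Lemma 2, with $k=|F|$ and $m\le n$. Summing Lemma 2(b) over the teams gives the bound
$$\epsilon'N+CK+C\sqrt n\,B_N$$
for any $\epsilon'>0$, with $C$ depending on $\epsilon'$. This proves (B.4) when $B_N=o(\sqrt{NK})$. In case (b) all swaps have $|F|=2$, and Lemma 2(a) gives the bound $2B_N=o(N)$.

**Step 4: the risk.** The score of the transcript is the conditional mean of the full score. By the bound on $e_t$ and (B.4), its Fisher information for $t$ is at most $N\{J_r+6\epsilon+o(1)\}$. The isolated nodes add only $o(N)$.

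Give $h=\sqrt N\,t$ the squared-cosine prior on $[-\sqrt T/2,\sqrt T/2]$, whose information is $4\pi^2/T$. Projecting an estimate of $h$ on this interval makes its squared error at most the truncated loss. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the mean Fisher information plus the prior information. Here that is at least
$$\{J_r+6\epsilon+o(1)+4\pi^2/T\}^{-1}.$$
By the law of large numbers, the generated configuration lies in $\mathcal U_{3\eta}$ with probability tending to one. The loss is bounded, so the Bayes risk is at most the maximal risk plus $o(1)$. Let $\epsilon\downarrow0$. ∎

## APPENDIX C. PROOF OF THEOREM 2

The Neumann series gives three facts, uniformly in $H$ and $\theta$. The responses have bounded means and variances. Their covariances decay exponentially with distance. Their moments on a ball are determined, up to an exponentially small error, by a larger ball. In addition, $\operatorname{cov}(y)\succeq cI_N$, because $\|S\|\le1+\sqrt d$.

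The Gaussian law on a fixed ball is therefore continuous in total variation, and distant balls are nearly independent. This has the following consequence.

**(L)** Let $\phi_j$ be a bounded function of the data in the rooted $R$-ball of $j$. Then $N^{-1}\sum_j\phi_j$ has vanishing variance, and its mean is uniformly continuous in $\mu_H$. Both statements are uniform over functions with a given bound and radius.

### C.1 Local Statistics Are Regular

The summands of $f\in\mathcal F_\theta$ need not be smooth, or even integrable. The next lemma shows that a variance bound is enough.

**Lemma 3.** *Fix $C_0$. Let $f\in\mathcal F_\theta$ and $\Gamma(H)=|H|^{-1}E_{H,\theta}(fs)$. Call $H$ admissible if $E_{H,\theta}f^2\le C_0|H|$.*

*(a) If $H$ and $H'$ are admissible, then $|\Gamma(H)-\Gamma(H')|\le\omega_{C_0}(\operatorname{dist}(\mu_H,\mu_{H'}))$, where $\omega_{C_0}(0+)=0$.*

*(b) Let $H$ be admissible, with $|H|=N$, and let $|h|\le C_0$. The law of $N^{-1/2}f-h^\top\Gamma(H)$ under $\theta+h/\sqrt N$ is within bounded Lipschitz distance $e_{C_0}(N)\to0$ of the law of $N^{-1/2}f$ under $\theta$.*

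*The functions $\omega_{C_0}$ and $e_{C_0}$ do not depend on $f$, $\theta$ or the configurations.*

*Proof.* Put $\nabla_jf=f-E(f\mid y_{-j})$. The precision matrix $S^\top S/\sigma^2$ vanishes beyond distance two. Only the views containing $Y_j$ vary with $Y_j$. So $\nabla_jf$ is a function of the $(2r+2)$-ball of $j$.

Color the nodes with a bounded number of colors, so that nodes of one color are more than $2r+2$ apart. Given all other responses, those of one color are independent, and $f$ is additive in them. Summing over the colors gives
$$\sum_jE(\nabla_jf)^2\le C\,Ef^2\le CN. \tag{C.1}$$
The same holds for the components of $s$, which are local up to a constant.

Next we decompose the score. Let $\xi=S^\top\varepsilon/\sigma^2$, which is minus the gradient in $y$ of the log density. Let $v$ be $Gy$, $S^{-1}X$ or $(y-S^{-1}X\beta)/(2\sigma^2)$, according to the component of $s$. Then
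$$s=\sum_j\delta_j,\qquad \delta_j=\xi_jv_j-\partial v_j/\partial Y_j.$$
Integration by parts gives $E(\delta_j\mid y_{-j})=0$. Hence $\Gamma=N^{-1}\sum_jE(\delta_j\nabla_jf)$.

The $\delta_j$ have bounded moments of every order. Truncating the Neumann series and clipping approximates them in $L^4$, uniformly, by bounded functions of a ball. By Hölder's inequality and (C.1), clipping $\nabla_jf$ at level $L$ causes an average $L^1$ error of at most
$$L^{-1/2}N^{-1}\sum_jE|\delta_j||\nabla_jf|^{3/2}\le CL^{-1/2}.$$
So (L) applies. It proves (a), and it shows that $N^{-1}\sum_j\delta_j\nabla_jf-\Gamma\to0$ in $L^1$, uniformly.

For (b) we use a characteristic function equation, in the manner of Bolthausen (1982). It suffices to consider sequences along which $h$, $\Gamma$, $\mathcal I$ and the law of $N^{-1/2}(f,s)$ converge. Put $Z=N^{-1/2}(tf+u^\top s)$. Since $Z-\nabla_jZ$ does not involve $Y_j$,
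$$E(N^{-1/2}s\,e^{iZ})=N^{-1/2}\sum_jE\{\delta_je^{iZ}(1-e^{-i\nabla_jZ})\}.$$
Use $|1-e^{-ix}-ix|\le|x|^{3/2}$. By (C.1), linearizing the last factor costs $O(N^{-1/4})$. The $L^1$ convergence above then shows that the right side equals $i(t\Gamma+\mathcal Iu)Ee^{iZ}+o(1)$.

The limiting characteristic function $\psi$ thus satisfies $\partial_u\psi=-(t\Gamma+\mathcal Iu)\psi$. Hence
$$\psi(t,u)=\psi(t,0)\exp(-tu^\top\Gamma-u^\top\mathcal Iu/2).$$
Taylor expansion, with (L) applied after truncation to the Hessian, shows that the log-likelihood ratio is $N^{-1/2}h^\top s-h^\top\mathcal Ih/2+o_p(1)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit of $N^{-1/2}f$ under the alternative has characteristic function
$$\psi(t,-ih)e^{-h^\top\mathcal Ih/2}=\psi(t,0)e^{ith^\top\Gamma}.$$
This proves (b). ∎

### C.2 The Pilot Estimator

Put $\Omega_\theta=S^\top S/\sigma^2$ and $b_\theta=S^\top X\beta/\sigma^2$. We use the score matching criterion of Hyvärinen (2005),
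$$Q(\vartheta)=N^{-1}\{\tfrac12\|\Omega_\vartheta y-b_\vartheta\|^2-\operatorname{tr}\Omega_\vartheta\}.$$

**Lemma 4.** *A minimizer $\tilde\theta$ of $Q$ over $\Theta$, with the inputs of $Q$ rounded, can be computed from $O(K\log N)$ bits. Along the sequences of Theorem 2, $\tilde\theta-\theta_N=O_p(N^{-1/2})$.*

*Proof.* The criterion depends only on $\|W\|_F^2$ and the cross products of $y$, $(W+W^\top)y$, $W^\top Wy$, $X$ and $W^\top X$. These are sums over views of depth one. Each worker clips its sums at $\pm N^2$ and rounds them to multiples of $1/N$. With probability tending to one, this changes $Q$ and its derivatives by $O(1/N)$.

Write $\theta=\theta_N$, $\Delta\Omega=\Omega_\vartheta-\Omega_\theta$ and $\Delta b=b_\vartheta-b_\theta$. Integration by parts gives
$$EQ(\vartheta)-EQ(\theta)=(2N)^{-1}E\|\Delta\Omega\,y-\Delta b\|^2\ge cN^{-1}(\|\Delta\Omega\|_F^2+\|\Delta b\|^2).$$
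The inequality uses $\operatorname{cov}(y)\succeq cI_N$ and $\|\Delta\Omega\,Ey\|\le C\|\Delta\Omega\|_F$.

We show that the right side is at least $c|\vartheta-\theta|^2$. By symmetry, let $\vartheta$ have network effect $\rho-\delta$ with $\delta\ge0$. Its matrix $S$ equals $(I_N+\delta G)S$. Since $G\ge W\ge0$ entrywise and $\operatorname{tr}W=0$,
$$\langle\Delta\Omega,S^{-1}WS^{-\top}\rangle\ge c\,\delta\|W\|_F^2\ge c\,\delta N .$$
The entries of $S^{-1}WS^{-\top}$ are bounded, and $\Delta\Omega$ has $O(N)$ nonzero entries. So $\delta\le C\|\Delta\Omega\|_F/\sqrt N$. The diagonal of $\Delta\Omega$ then controls the difference in $\sigma^2$. Finally $\Delta b$ controls the difference in $\beta$, because for every vector $w$,
$$cN|w|^2\le\|Xw\|^2=\langle S^\top Xw,S^{-1}Xw\rangle\le C\sqrt N|w|\,\|S^\top Xw\|.$$

The gradient of $Q$ at $\theta$ is an average of local terms with bounded variance, the $j$th of which has mean zero given $y_{-j}$. Distant terms are uncorrelated, so the gradient is $O_p(N^{-1/2})$. By (L) and truncation, the Hessian of $Q-EQ$ is $o_p(1)$ uniformly on $\Theta$. Thus
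$$Q(\vartheta)-Q(\theta)\ge\{c-o_p(1)\}|\vartheta-\theta|^2-O_p(N^{-1/2})|\vartheta-\theta|,$$
and the rate follows. ∎

### C.3 Analysis of Algorithm 1

The statistic $f=\varepsilon^\top W\varepsilon/(2\sigma^2)$ belongs to $\mathcal F_\theta$ and is orthogonal to the nuisance scores. It satisfies $2E(fs^*)-Ef^2\ge\|W\|_F^2/2$. Hence $J_r>0$.

In Step 2, sample $m_N$ nodes and query the edges and covariates in their balls of radius $q_N$. Let $m_N,q_N\to\infty$ so slowly that at most $K$ nodes are queried. Each query costs $O(\log N)$ bits. There are finitely many balls of each radius, so their frequencies are estimated consistently, uniformly in $H$. A nearly best-fitting $H'$ therefore meets the requirement of Step 2 for some deterministic $\eta_N\to0$. Steps 1 and 4 also cost $O(K\log N)$ bits.

Choose $L_N\to\infty$ so slowly that
$$L_N=o(\sqrt N),\qquad e_{L_N^2}(N)\to0,\qquad L_N^2\,\omega_{L_N^2}(\eta_N)\to0.$$
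If a step of the algorithm is undefined, report the pilot value. The argument below shows that this has vanishing probability.

Let $\theta''$ be obtained as in Step 1, but starting from the true $\theta_N$. By Lemma 4, the two cubes overlap in a fraction $1-O_p(1/L_N)$ of their points. So $(y,\theta')$ and $(y,\theta'')$ are at total variation distance $o(1)$. Since the loss is bounded, we may replace $\theta'$ by $\theta''$.

Now $\theta''$ and $H'$ are independent of $y$. Condition on them and on the success of Step 2. Then $\theta_N=\theta''+h/\sqrt N$ with $|h|=O(L_N)$.

For each fixed $\eta$, the ball in Step 3 eventually lies in $\mathcal U_\eta$. By (2.1), the mean squared distance per node from $f$ to $s^*$ is at most $D_r+o(1)$, on both $H$ and $H'$. Put $v=N^{-1}E_{H,\theta''}f^2$. Lemma 3(a) and the continuity of $\mathcal I$ give
$$2\gamma-v\ge J_r-o(1),\qquad N^{-1}E_{H,\theta''}(f^\circ)^2\le v+o(1).$$
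In particular $\gamma$ is bounded away from zero.

For $f^\circ$ we have $\Gamma(H')=(\gamma,0,\dots,0)^\top$. So $h^\top\Gamma(H)=h_1\gamma+o(1)$. By Lemma 3(b), $|f^\circ|\le N$ with probability tending to one, and then Step 4 recovers $f^\circ$ with error at most one. Hence
$$\sqrt N(\hat\rho-\rho_N)=\gamma^{-1}\{N^{-1/2}f^\circ-h^\top\Gamma(H)\}+o_p(1).$$
By Lemma 3(b) again, the truncated risk is at most $v/\gamma^2+o(1)$. Finally,
$$v/\gamma^2\le1/(2\gamma-v)\le1/J_r+o(1).\qquad ∎$$

## APPENDIX D. PROOFS OF THEOREM 3 AND PROPOSITION 1

### D.1 Proof of Theorem 3

Let $\mathbb T$ be the infinite graph. With $p=0$, the efficient score on $H$ is $\sigma^{-2}\{\varepsilon^\top G\varepsilon-|H|^{-1}\operatorname{tr}(G)\,\varepsilon^\top\varepsilon\}$. This gives the formula for $I$. Put $D^*=2\sum_{|v|>2r}G_{ov}^2$, which is continuous in $\rho$. We prove $D_r\le D^*\le D_r^+$. This suffices, because $D_r^+\le D_r$.

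For the first inequality, define $g=0$ unless the view has the same rooted shape as in $\mathbb T$. In that case put
$$g=\sigma^{-2}\sum_{j\ne l,\ |j|,|l|\le r}G_{jl}\,\varepsilon_j\varepsilon_l/m_{jl},$$
where $m_{jl}$ counts the nodes of $\mathbb T$ within distance $r$ of both $j$ and $l$.

This is well defined, because rooted automorphisms of the view extend to $\mathbb T$. For the tree that is clear. For the lattice, opposite neighbors of the root are those with no other common neighbor, and each further node is determined by its neighbors one level closer.

The resulting $f$ has mean zero on every network. Wherever $H$ looks like $\mathbb T$, its coefficients agree with $G$ at distances $1$ to $2r$. So $|H|^{-1}E(s^*-f)^2\to D^*$ as $\mu_H\to\mu$.

For the second inequality, fix $\theta$ and any pairwise local $f$ with finite variance and mean zero on all configurations. The graph $\mathbb T$ is a Cayley graph of a group $\mathsf G$, which is either $\mathbb Z^k$ or the free product of $d$ copies of $\mathbb Z/2$. Both groups have finite-index normal subgroups $\mathsf N$ whose shortest nontrivial element is arbitrarily long. We call the corresponding graphs $H=\mathsf G/\mathsf N$ *large quotients*.

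Let $\Sigma=\sigma^2S^{-2}$ on $\mathbb T$. The covariance on $H$, lifted to $\mathbb T$, is $\Sigma_H(u,v)=\sum_{\gamma\in\mathsf N}\Sigma(u,\gamma v)$. Below, $\sum'$ denotes a sum over the nontrivial elements of $\mathsf N$.

**Step 1: the mean of $f$ is a smooth function of the local covariance.** Fix a large ball $\Lambda$ around $o$. Share each term of (A.2) equally among the nodes it touches. On every large quotient, $f$ is then the sum of the translates of one function $g(y_\Lambda)$.

By (A.2) and Jensen's inequality, $g\in L^2(e^{-C|y|^2}dy)$ for some $C$. So $g$ is integrable under all sufficiently concentrated Gaussian laws. Also $\phi=\nabla_of$ is one function of $y_\Lambda$, and it is square integrable under $N(0,\Sigma_H|_\Lambda)$. Both $g$ and $\phi$ are invariant under the automorphisms that fix $o$.

Let $\Xi$ be a $\mathsf G$-invariant covariance on $H$ close to $\Sigma_H$, and let $p_t$ be the $N(0,t^2\Xi)$ density. Then $\partial_tp_t=-t^{-1}\sum_j\partial_j(Y_jp_t)$. When integrating $f$ against the $j$th term we may replace $f$ by $\nabla_jf$, since the difference does not involve $Y_j$. For a small fixed $t_0>0$ this gives
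$$\frac{E_\Xi f}{|H|}=\int g\,p_{t_0,\Lambda}\,dy_\Lambda-\int_{t_0}^1\frac1t\int\phi\;\partial_o(Y_o\,p_{t,\Lambda})\,dy_\Lambda\,dt=:\Phi(\Xi|_\Lambda), \tag{D.1}$$
where $p_{t,\Lambda}$ is the marginal density on $\Lambda$.

The function $\Phi$ does not depend on $H$. A function in $L^2(N(0,\Xi_0))$ can be integrated against any polynomial multiple of the $N(0,\Xi_1)$ density, smoothly in $\Xi_1$, provided $0\prec\Xi_1\prec2\Xi_0$. So $\Phi$ is smooth near $\Sigma|_\Lambda$.

**Step 2: a constraint from unbiasedness.** On symmetric $\mathsf G$-invariant kernels $\Delta$, the derivative of $\Phi$ at $\Sigma|_\Lambda$ has the form
$$\ell(\Delta)=\sum_vq(o,v)\Delta(o,v).$$
Here $q$ is the gradient matrix of $\Phi$, summed over all positions of the root. It is symmetric and invariant under all automorphisms of $\mathbb T$.

On a quotient, the derivative of $E_\Xi f$ in the direction $\Delta$ is $\frac12\sum_{i,j}\Delta_{ij}\int f\,\partial_i\partial_jp_1$. By (A.1$^+$), $\partial_i\partial_jf=0$ as a distribution when $i$ and $j$ are more than $2r+2$ apart. Letting the quotient grow shows that $q(o,v)=0$ for $|v|>2r+2$.

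Unbiasedness gives $\Phi(\Sigma_H|_\Lambda)=0$ on all large quotients, and hence $\Phi(\Sigma|_\Lambda)=0$. Put $\psi(v)=(\Sigma q)(o,v)$. Then $\ell(\Sigma_H-\Sigma)=\sum'\psi(\gamma)$. Taylor's theorem yields
$$\Big|{\sum}'\psi(\gamma)\Big|\le C\Big\{{\sum}'\max_{|v|\le C}\Sigma(o,\gamma v)\Big\}^2. \tag{D.2}$$
We deduce that
$$\psi(v)=0\qquad\text{for }|v|>2r. \tag{D.3}$$

*The tree.* Solving the radial recursion gives $S^{-1}(o,v)=\alpha^{|v|}/(1-\rho\alpha)$, with $(d-1)\alpha<1$. Also $S^{-2}=\partial_\rho(\rho S^{-1})$.

The radial kernel $q$ is a polynomial in $W$ of degree at most $2r+2$. By polynomial division, $\Sigma q$ is a polynomial in $W$ of degree at most $2r$, plus a combination of $S^{-1}$ and $S^{-2}$. So $\psi(v)=(b_0+b_1|v|)\alpha^{|v|}$ for $|v|>2r$.

Put $m_j=\sum'|\gamma|^j\alpha^{|\gamma|}$. By (D.2) and Cauchy–Schwarz,
$$|b_0m_0+b_1m_1|\le Cm_1^2\le Cm_0m_2.$$
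As the quotient grows, $m_2\to0$ and $m_1/m_0\to\infty$. Hence $b_1=0$, and then $b_0=0$.

*The lattice.* Let $c_*$ be the supremum of the numbers $c$ for which $\Sigma(o,v)=O(e^{-c\|v\|_2})$. The Neumann series shows that $0<c_*<\infty$.

For a long vector $v$, apply (D.2) to $\mathsf N=\mathbb Zv+m(v^\perp\cap\mathbb Z^k)$ and let $m\to\infty$. Only the multiples of $v$ remain. Moving all but $\pm v$ to the right side gives $\psi(v)=O(e^{-2c\|v\|_2})$ for every $c<c_*$.

So the Fourier transform $\hat\psi$ is holomorphic on the tube $\|\operatorname{Im}\omega\|_2<2c_*$. On this tube,
$$\sigma^2\hat q=\hat\psi\,\hat S^2,\qquad \hat S(\omega)=1-\frac\rho k\sum_{l=1}^k\cos\omega_l .$$
The function $\hat S$ has a zero in the tube. Otherwise a contour shift would make $\Sigma$ decay at every rate below $2c_*$, contrary to the definition of $c_*$.

As a Laurent polynomial in $z_l=e^{i\omega_l}$, the function $\hat S$ is irreducible. Indeed, up to a unit it equals $z_1^2-bz_1+1$ with $b=2k/\rho-\sum_{l\ge2}(z_l+z_l^{-1})$. A factorization would force $b=u+u^{-1}$ for a monomial $u$, which is impossible when $k\ge2$.

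The Laurent polynomial $\hat q$ vanishes on a nonempty open part of the irreducible hypersurface $\{\hat S=0\}$. So $\hat S$ divides $\hat q$. Cancelling and repeating shows that $\hat S^2$ divides $\hat q$. Thus $\psi$ has finite support. Newton polytopes add under multiplication, and that of $\hat S$ is the unit $\ell^1$ ball. This gives (D.3).

**Step 3: conclusion.** Let $G^>$ be the part of $G$ at distances above $2r$, and $G^>_H$ its periodization on $H$. Put
$$\tau_H=\sigma^{-2}\varepsilon^\top G^>_H\varepsilon-\operatorname{tr}G^>_H.$$
This is the score for the covariance direction $2\Sigma_HG^>_H$. By (D.1) and (D.3),
$$|H|^{-1}E(f\tau_H)\to\ell(2\Sigma G^>)=2\sum_v\psi(v)G^>(o,v)=0 .$$
Both $|H|^{-1}E(s^*\tau_H)$ and $|H|^{-1}E\tau_H^2$ tend to $D^*$. Cauchy–Schwarz gives $\liminf|H|^{-1}E(s^*-f)^2\ge D^*$. Sufficiently large quotients belong to any given $\mathcal U_\eta$, so $D_r^+\ge D^*$.

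On the tree, the nodes at distance $h\ge1$ contribute a fixed multiple of $\{(d-1)\alpha^2\}^h$ to the sums in (3.1). This gives the stated ratio. ∎

### D.2 Proof of Proposition 1

Suppose $D_r^+=0$. Then there are unbiased pairwise local statistics $f_j$ at $\theta_0$, and configurations with $\mu_{H_j}\to\mu$, such that $|H_j|^{-1}E(s_a-f_j)^2\to0$. Here $s_a$ is as in Appendix B.

The mean squared error adds over components, and each long path has positive density. So $f_j\to s_a$ in $L^2$ on each long path. The two end edges of such a path share no view. Therefore $s_a$ satisfies (A.1$^+$) for this pair, the terms for isolated nodes cancelling.

Since $s_a+\operatorname{tr}G$ is local, $\operatorname{tr}G$ satisfies the same identity. Let $t_m$ be its value on the path with $m$ nodes. Then $t_m-2t_{m-1}+t_{m-2}=0$ for all large $m$.

The eigenvalues of $W$ on this path are $\cos\{\pi j/(m-1)\}$ for $0\le j<m$. Let $g_l>0$ be the Fourier coefficients of $\cos\omega/(1-\rho\cos\omega)$, which decay geometrically. Then
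$$t_m=\frac{\rho}{1-\rho^2}+(m-1)g_0+2(m-1)\sum_{l\ge1}g_{2(m-1)l}.$$
The last term is positive and tends to zero. So $t_m$ is not eventually affine, a contradiction. ∎
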